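# A Short Proof of the Hall–Marron Lower Bounds for Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hall and Marron showed that a data-driven bandwidth cannot approach the minimizer of Integrated Squared Error at a relative rate better than $n^{-1/10}$. For Mean Integrated Squared Error they found the limit $n^{-1/2}$, and a slower one over classes of rough densities. This paper derives all of these bounds from one elementary argument. A good bandwidth makes the slope of the error curve small, and it cannot do so for two densities at once. The necessary uniform estimates come from Parseval's identity and second moments. The bound for smoothness classes requires only a single sine wave of varying amplitude.

*Key words:* bandwidth selection, characteristic functions, kernel estimators, minimax lower bounds.

*Subject classification:* Primary 62G07; secondary 62G20.

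## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$. The estimator with kernel $K$ and bandwidth $h>0$ is
$$\hat f_h(x)=(nh)^{-1}\sum_{i=1}^n K\{(x-X_i)/h\}.$$
Its Integrated Squared Error (ISE) and Mean Integrated Squared Error (MISE) are
$$\Delta(h,f)=\int(\hat f_h-f)^2,\qquad M(h,f)=E_f\,\Delta(h,f),$$
with minimizers $\hat h_f$ and $h_f$ respectively. A selector $\hat h$ is any positive measurable function of the sample.

Hall and Marron (1988), referred to as HM, bound the accuracy with which any selector can approximate these two targets. Their central result is the contrast between the rate $n^{-1/10}$ for $\hat h_f$ and the rate $n^{-1/2}$ for $h_f$, together with an extension to Hölder classes. We prove all four theorems of that report and keep its theorem numbers. We have not compared the text of the journal version, Hall and Marron (1991). The best constants have been studied by Fan and Marron (1992) for MISE and by Hall and Johnstone (1992) for ISE.

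The proofs in HM rest on analogues of Lemmas 4.1, 4.2, 6.1 and 6.2 of Hall and Marron (1987b). They obtain uniformity in $h$ from high moment inequalities on a grid and a continuity argument. For Hölder classes they use exponentially many alternatives, in the manner of Stone (1982). None of this is needed here, for three reasons.

* After a Fourier transform, $h$ appears only in a nonrandom multiplier, so suprema over $h$ can be taken inside the integral.
* A small error in the bandwidth and a small excess in the criterion both force a small slope. The two are treated together, using only an upper bound on curvature.
* Every bound, including those that hold with probability one, comes from a line segment of densities.

Several ingredients are borrowed. The use of the first-order condition, the expansion (4.3.2) and the likelihood ratio calculation come from HM. The Fourier form of squared error goes back to Watson and Leadbetter (1963), and has been applied to bandwidth choice by Stone (1984), Chiu (1991) and Chacón et al. (2007). Bounding a slope by a height and a curvature is Landau's classical device. One-dimensional subproblems are familiar from the estimation of quadratic functionals; see Fan (1991).

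Section 2 states the bounds for two alternatives, and Section 3 those for larger classes. Two hypotheses of HM need correction as printed; see Remarks 2.3.1 and 3.2.1. Section 4 contains the proofs.

## 2. Bounds from Two Alternatives

### 2.1 Setting and Summary

Throughout, $K$ is a symmetric, compactly supported probability density with two continuous derivatives. HM also require $K''$ to be Hölder continuous, which we do not use. Put $\mu_j=\int y^jK(y)\,dy$.

Let $L$ be either $\Delta$ or $M$, and let $h_f^L$ be its minimizer, that is, $\hat h_f$ or $h_f$. Any measurable choice of minimizer will do. For the densities we use, Lemma 1 shows that one exists with probability tending to one. The selector *succeeds at level $s$* on the event
$$S_f^L(s)=\left\{\frac{|\hat h-h_f^L|}{h_f^L}\le s\right\}\cup\left\{\frac{L(\hat h,f)-L(h_f^L,f)}{L(h_f,f)}\le s^2\right\}.$$
For a class $\mathcal F$ of densities, possibly depending on $n$, define
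$$\Pi(L,\mathcal F,r_n)=\lim_{\epsilon\to0}\ \liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\ P_f\{S_f^L(\epsilon r_n)^c\}.$$
Failure means that both ratios are large. A lower bound for $\Pi$ therefore contains both assertions of the corresponding theorem in HM: the rate $r_n$ for the bandwidth, and the rate $r_n^2$ for the criterion.

Fix a density $f_0$ and a function $\alpha$, and put $g=\alpha f_0$ and $f_1=f_0+n^{-1/2}g$. As in HM, assume:

(2.1.1) $\int g=0$, and $f_1\ge0$ for large $n$;

(2.1.2) $f_0$ and $g$ are bounded and have five bounded derivatives;

(2.1.3) $\sigma^2=\int\alpha^2f_0$ and $\int(g'')^2f_0$ are positive and finite.

Write $c_j=\int g^{(j)}f_0$ and $p=1-\Phi(\sigma/2)$, where $\Phi$ is the standard normal distribution function. The number $c_2$ governs the bound for ISE, and $c_4$ the bound for MISE.

### 2.2 The Case of ISE

**Theorem 2.2.** *Assume (2.1.1)–(2.1.3) and $c_2\ne0$. Then, for every selector,*
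$$\Pi(\Delta,\{f_0,f_1\},n^{-1/10})\ge p.$$

The proof is in Section 4.3.

### 2.3 The Case of MISE

**Theorem 2.3.** *Assume (2.1.1)–(2.1.3) and $c_4\ne0$. Then, for every selector,*
$$\Pi(M,\{f_0,f_1\},n^{-1/2})\ge p.$$

The proof is in Section 4.4.

**Remark 2.3.1.** Condition (2.3.1) of HM reads $c_2=c_4=0$. For this theorem "$\ne$" must be intended, since HM say that the condition holds for scale changes and fails for location changes. With equality the theorem is false; see Remark 4.4.1.

### 2.4 Example: Scale and Location

Take $f_0$ to be the Cauchy density, for instance. A change of scale corresponds to $g=(xf_0)'$. Then $c_2=-\frac32\int(f_0')^2$ and $c_4=\frac52\int(f_0'')^2$, so both theorems apply. A change of location corresponds to $g=f_0'$, for which $c_2=c_4=0$. A weaker bound survives, with no condition on $c_2$ or $c_4$.

**Theorem 2.4.** *Assume (2.1.1)–(2.1.3). Then, for every selector,*
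$$\Pi(\Delta,\{f_0,f_1\},n^{-3/5})\ge p.$$

The proof is in Section 4.3.

## 3. Bounds from Multiple Alternatives

### 3.1 Setting and Summary

Larger classes give slower rates for rough densities, and allow $p$ to be raised to 1. For $\nu\ge0$, let $\ell$ be the largest integer strictly below $2+\nu$, and put
$$[f]=\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{2+\nu-\ell}}.$$
Let $G_\nu(B)$ consist of the $\ell$ times differentiable densities that vanish outside $(-B,B)$ and satisfy $[f]\le B$. These classes increase with $B$. Put $B_\nu=\inf\{B:G_\nu(B)\ne\emptyset\}$.

### 3.2 The Case of MISE

**Theorem 3.2.** *Let $\nu\ge0$, $B>B_\nu$ and $\rho=(1+4\nu)/\{2(5+2\nu)\}$. Then, for every selector,*
$$\Pi(M,G_\nu(B),n^{-\rho})=1.$$

The proof is in Section 4.5.

**Remark 3.2.1.** HM write $B>0$. However, the class is empty for $B<B_\nu$, and the endpoint cannot be included in general. Indeed, each $f\in G_0(B)$ satisfies
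$$2=\int(x^2-B^2/4)f''(x)\,dx\le B^4/2,$$
and equality determines $f$. So $G_0(B)$ is empty for $B<\sqrt2$ and has a single member for $B=\sqrt2$.

### 3.3 Bounds with Probability One

The following is stated in HM without a detailed proof. Here it is obtained together with the two-point bounds.

**Theorem 3.3.** *In Theorems 2.2, 2.3 and 2.4, replacing $\{f_0,f_1\}$ by its convex hull gives $\Pi=1$.*

## 4. Proofs

Put $\delta=n^{-1/5}$, and rescale the criterion as
$$Q(u)=\delta^{-4}L(u\delta,f),\qquad u>0.$$
We write $\tilde q(t)=\int e^{itx}q(x)\,dx$ and $\kappa=\tilde K$, and use $\|\cdot\|$ for the $L^2$ norm. The letter $J$ denotes a compact subinterval of $(0,\infty)$. Positive constants $c,C$ do not depend on $n$.

### 4.1 The Error Curve

**Lemma 1.** *Let the density $f$, which may depend on $n$, satisfy*
$$\int t^4|\tilde f|^2\le C,\qquad |\tilde f|\ge\tfrac12\ \text{ on }[0,t_0],\tag{4.1.1}$$
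*for a fixed $t_0>0$ and all large $n$. Then, for either criterion:*

*(a) $Q$ is twice continuously differentiable, and $E_f\sup_J|Q^{(j)}|=O(1)$ for $j=0,1,2$ and every $J$;*

*(b) for every $\lambda>0$ there are $0<a<b$ such that $P_f(Q\ge\lambda\text{ outside }[a,b])\to1$.*

**Proof.** It suffices to treat $\Delta$. The statements for $M$ follow by taking expectations, using $\Delta\ge0$ and part (b) with $2\lambda$.

Let $\varphi(t)=n^{-1}\sum_je^{itX_j}$ and $Z=\varphi-\tilde f$, so that $|Z|\le2$ and $E|Z|^2\le1/n$. Put $x=\delta t$. Parseval's identity gives $2\pi\delta^4Q(u)=\int|F|^2\,dt$, where
$$F=\kappa(ux)\varphi-\tilde f=\kappa(ux)Z-\{1-\kappa(ux)\}\tilde f.$$

(a) Each $y^jK(y)$ is $C^2$ with compact support, so $|\kappa^{(j)}(x)|\le C/(1+x^2)$ for $j\le2$. Also $\kappa(0)=1$ and $\kappa'(0)=0$. Hence, for $u\in J$ and $j\le2$,
$$|\partial_u^jF|\le C(1+|x|)^{j-2}\big(|Z|+x^2|\tilde f|\big).$$
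By the product rule,
$$\big|\partial_u^j|F|^2\big|\le C\left\{\frac{|Z|^2}{1+x^2}+x^4|\tilde f|^2\right\}.$$
The right side is free of $u$ and integrable in $t$, so we may differentiate under the integral. Its integral has mean at most $C\{(n\delta)^{-1}+\delta^4\}=O(\delta^4)$. This proves (a).

(b) We apply $|y+z|^2\ge\frac12|y|^2-|z|^2$ to each of the two forms of $F$. The constants $c,C$ below do not depend on $a$ or $b$.

Since $K$ is a symmetric density, $1-\kappa(x)\ge c\min(1,x^2)$. Thus, for $u\ge b$, $t\in[0,t_0]$ and large $n$, we have $|F|^2\ge c(b\delta t)^4-|Z|^2$. Integrating over $[0,t_0]$ gives
$$\inf_{u\ge b}Q(u)\ge cb^4-o_p(1).\tag{4.1.2}$$

Next choose $x_0>0$ with $\kappa\ge\frac12$ on $[0,2x_0]$, and put $T=x_0/(a\delta)$. For every $u\le a$,
$$\int|F|^2\ge\tfrac18Y-\int_T^{2T}|\tilde f|^2\ge\tfrac18Y-CT^{-4},\qquad\text{where }Y=\int_T^{2T}|\varphi|^2.$$
Since $E|\varphi|^2\ge1/n$, we have $EY\ge T/n=x_0\delta^4/a$.

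To bound the variance, write $Y=n^{-2}\sum_{i,j}w(X_i-X_j)$ with $w(y)=\int_T^{2T}\cos(ty)\,dt$. Diagonal terms are constant, and terms with no common index are independent. Therefore
$$\operatorname{var}Y\le2n^{-2}E\,w(X_1-X_2)^2+4n^{-1}E\,(w*f)(X_1)^2.$$
By (4.1.1) and Fourier inversion, $f\le C$, so the same bound holds for the density of $X_1-X_2$. By Parseval's identity, $\|w\|^2=\pi T$ and $\|w*f\|^2=\pi\int_T^{2T}|\tilde f|^2$. Hence $\operatorname{var}Y=O(n^{-2}T+n^{-1}T^{-4})=O(\delta^9)$, and Chebyshev's inequality gives
$$\inf_{u\le a}Q(u)\ge c/a-Ca^4-o_p(1).\tag{4.1.3}$$
Take $b$ large in (4.1.2) and $a$ small in (4.1.3). ∎

### 4.2 Comparison of Slopes

Consider a segment of densities
$$f_\omega=(1+\omega n^{-1/2}\alpha)f_0,\qquad 0\le\omega\le1,$$
where $f_0$ and $\alpha$ may now depend on $n$. A subscript $\omega$ refers to $f_\omega$. Put $\Lambda=dP_1/dP_0$.

**Lemma 2.** *Suppose that each $f_\omega$ satisfies (4.1.1) and that $\int\alpha^2f_0=O(1)$. Let $0<s_n\to0$. Suppose that, for every $J$ and all fixed $\omega\ne\omega'$,*
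$$s_n^{-1}\inf_J|Q_\omega'-Q_{\omega'}'|\to\infty\quad\text{in }P_0\text{-probability}.\tag{4.2.1}$$
*Then the events $S_\omega=S^L_{f_\omega}(s_n)$ satisfy*
$$\inf_\omega P_\omega(S_\omega)\to0,\qquad P_0(S_0^c)+P_1(S_1^c)\ge E_0\min(1,\Lambda)-o(1).$$

**Proof.** Fix $\eta>0$ and $k$ values of $\omega$, including 0 and 1. Put $\hat u=\hat h/\delta$ and $D_\omega=Q_\omega(h_{f_\omega}/\delta)$. By the definition of $h_{f_\omega}$ and Lemma 1(a),
$$E_\omega D_\omega\le\delta^{-4}M(\delta,f_\omega)=O(1).$$
Using Markov's inequality and Lemma 1, choose in turn $\lambda$, $[a,b]$ and $C_1$ so that
$$D_\omega<\lambda,\qquad Q_\omega\ge2\lambda\text{ outside }[a,b],\qquad|Q_\omega''|\le C_1\text{ on }J=[a/2,2b]\tag{4.2.2}$$
holds with $P_\omega$-probability at least $1-\eta$, for large $n$ and each of the $k$ values.

*Success forces a small slope.* Suppose that (4.2.2) and $S_\omega$ hold and that $n$ is large. The minimizer $u^*=h^L_{f_\omega}/\delta$ lies in $[a,b]$, and $Q_\omega'(u^*)=0$. If the first condition defining $S_\omega$ holds, then $|\hat u-u^*|\le bs_n$. So $\hat u\in J$ and $|Q_\omega'(\hat u)|\le C_1bs_n$.

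If the second holds, then $Q_\omega(\hat u)\le Q_\omega(u^*)+\lambda s_n^2<2\lambda$. So $\hat u\in[a,b]$, and for both signs
$$-\lambda s_n^2\le Q_\omega(\hat u\pm s_n)-Q_\omega(\hat u)\le\pm s_nQ_\omega'(\hat u)+\tfrac12C_1s_n^2.$$
In either case, with $C_2=\lambda+C_1(b+1)$,
$$\hat u\in J\quad\text{and}\quad|Q_\omega'(\hat u)|\le C_2s_n.\tag{4.2.3}$$

*At most one slope is small.* By the Cauchy–Schwarz inequality, every event $A$ satisfies
$$P_\omega(A)^2\le\Big(1+n^{-1}\!\int\alpha^2f_0\Big)^nP_0(A)\le C_3P_0(A),\tag{4.2.4}$$
where $C_3$ does not depend on $k$ or $\eta$. Let $H$ be the event that the $k$ functions $Q_\omega'$ differ pairwise by more than $2C_2s_n$ throughout $J$. By (4.2.1) and (4.2.4), $P_\omega(H)\to1$. Let $A_\omega$ be the event that both $H$ and (4.2.3) hold. These $k$ events are disjoint, and
$$P_\omega(S_\omega)\le P_\omega(A_\omega)+\eta+o(1).$$

One of them has $P_0(A_\omega)\le1/k$, and hence $P_\omega(A_\omega)\le(C_3/k)^{1/2}$. Disjointness also gives
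$$P_0(A_0^c)+P_1(A_1^c)\ge P_0(A_0^c)+P_1(A_0)\ge E_0\min(1,\Lambda).$$
Since $k$ and $\eta$ are arbitrary, both assertions follow. ∎

To prove $\Pi(L,\mathcal F,r_n)\ge q$, it suffices to show that $\liminf_n\sup_{\mathcal F}P_f\{S_f^L(s_n)^c\}\ge q$ for every positive sequence $s_n=o(r_n)$. Indeed, if $\Pi<q'<q$, there are $n_1<n_2<\cdots$ such that the supremum at sample size $n_j$ and level $r_{n_j}/j$ is below $q'$. We use this reduction in each proof below.

### 4.3 Proof of Theorems 2.2 and 2.4

We first check that Lemma 2 applies to the alternatives of Section 2. The functions $f_0$ and $g$ are integrable, since $\int|g|\le\sigma$. For $q,r\in\{f_0,g\}$,
$$2\pi\int q^{(4)}r=\int t^4\,\tilde q\,\overline{\tilde r}.\tag{4.3.1}$$
To justify this, apply Parseval's identity with $q$ replaced by its convolution with the $N(0,\tau^2)$ density, and let $\tau\to0$. The left side converges by dominated convergence. The right side converges by monotone convergence when $q=r$, and then by dominated convergence in general. Since also $|\tilde f_\omega-\tilde f_0|\le\sigma n^{-1/2}$, every $f_\omega$ satisfies (4.1.1).

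Under $P_0$ the variables $\alpha(X_i)$ have mean 0 and variance $\sigma^2$. Hence $\max_i|\alpha(X_i)|=o_p(n^{1/2})$, and
$$\log\Lambda=n^{-1/2}\sum_i\alpha(X_i)-\sigma^2/2+o_p(1).$$
By the central limit theorem, with $N$ standard normal,
$$E_0\min(1,\Lambda)\to E\min\big(1,e^{\sigma N-\sigma^2/2}\big)=2p.$$
Thus each theorem of Section 2, together with its counterpart in Theorem 3.3, follows once (4.2.1) is checked for $s_n=o(r_n)$.

Take $L=\Delta$. Apart from a term free of $h$, the difference $\Delta(h,f_\omega)-\Delta(h,f_{\omega'})$ equals
$$-2(\omega-\omega')n^{-1/2}\int\hat f_h\,g=-2(\omega-\omega')n^{-3/2}\sum_i\int K(y)g(X_i+hy)\,dy.$$
Differentiate, and expand $g'$ by Taylor's theorem. With $\bar g_j=n^{-1}\sum_ig^{(j)}(X_i)$, we obtain, uniformly on $J$,
$$Q_\omega'-Q_{\omega'}'=-2(\omega-\omega')n^{-1/10}W,\qquad W(u)=\mu_2u\,\bar g_2+\tfrac16\mu_4u^3\delta^2\bar g_4+O(\delta^3).\tag{4.3.2}$$
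By the law of large numbers, $W(u)\to\mu_2c_2u$ uniformly on $J$ in $P_0$-probability. If $c_2\ne0$, this gives (4.2.1) for every $s_n=o(n^{-1/10})$, which proves Theorem 2.2.

For Theorem 2.4 only the case $c_2=0$ remains. Then $n^{1/2}\bar g_2$ has a nondegenerate normal limit by (2.1.3), and
$$n^{1/2}W(u)=\mu_2u\,n^{1/2}\bar g_2+\tfrac16\mu_4u^3c_4n^{1/10}+o_p(1)$$
uniformly on $J$. Whether or not $c_4=0$, the quantity $n^{1/2}\inf_J|W|$ is bounded away from zero in probability. So (4.2.1) holds for every $s_n=o(n^{-3/5})$. ∎

### 4.4 Proof of Theorem 2.3

Take $L=M$. Since $E|Z|^2=(1-|\tilde f|^2)/n$,
$$2\pi M(h,f)=n^{-1}\int\kappa(ht)^2(1-|\tilde f|^2)\,dt+\int\{1-\kappa(ht)\}^2|\tilde f|^2\,dt.\tag{4.4.1}$$
Put $v(x)=-2\kappa'(x)\{1-\kappa(x)\}/x^3$. Taylor's theorem gives $|v(x)-\mu_2^2|\le C\min(1,x^2)$. Under (4.1.1), differentiating (4.4.1) yields, uniformly on $J$,
$$Q'(u)=-\frac{\|K\|^2}{u^2}+\frac{u^3}{2\pi}\int v(u\delta t)\,t^4|\tilde f|^2\,dt+O(\delta^3).\tag{4.4.2}$$
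The remainder is $-\pi^{-1}\delta^2\int t\,(\kappa\kappa')(u\delta t)|\tilde f|^2\,dt$, which has the stated order because $|\kappa'(x)|\le\mu_2|x|$. Note that $\delta^3=o(n^{-1/2})$.

For the alternatives of Section 2,
$$n^{1/2}\big(|\tilde f_\omega|^2-|\tilde f_{\omega'}|^2\big)=2(\omega-\omega')\operatorname{Re}\big(\tilde g\,\overline{\tilde f_0}\big)+O(n^{-1/2})|\tilde g|^2.$$
By (4.4.2), dominated convergence and (4.3.1),
$$n^{1/2}\{Q_\omega'(u)-Q_{\omega'}'(u)\}\to2(\omega-\omega')\mu_2^2c_4u^3$$
uniformly on $J$. Since $c_4\ne0$, (4.2.1) holds for every $s_n=o(n^{-1/2})$. This proves Theorem 2.3 and completes the proof of Theorem 3.3. ∎

**Remark 4.4.1.** Let $f_0$ be the standard normal density and $\alpha(x)=\sin x$. By parity, $c_2=c_4=0$ and $|\tilde f_1|^2=|\tilde f_0|^2+n^{-1}|\tilde g|^2$. So $Q_1'-Q_0'=O(\delta^3)$ on $J$. By (4.4.1), $Q_0''(u)$ converges uniformly on $J$ to $2\|K\|^2u^{-3}+3\mu_2^2\|f_0''\|^2u^2>0$. Lemma 1 places both minimizers in a fixed $J$, so $h_{f_1}/h_{f_0}-1=O(n^{-3/5})$. The selector $\hat h=h_{f_0}$ is therefore the counterexample promised in Remark 2.3.1.

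### 4.5 Proof of Theorem 3.2

Let $s_n=\epsilon_nn^{-\rho}$ with $0<\epsilon_n\to0$. Choose the frequency
$$m=\max\{1,\ \epsilon_n^{1/4}n^{1/(5+2\nu)}\}\ \text{ if }\nu<2,\qquad m=1\ \text{ if }\nu\ge2.$$
Since $\rho=\frac12-\frac{2-\nu}{5+2\nu}$, in both cases
$$\delta m\to0,\qquad n^{-1/2}m^{2+\nu}\to0,\qquad s_n+\delta^3=o(n^{-1/2}m^{2-\nu}).\tag{4.5.1}$$

Take $B'\in(B_\nu,B)$ and a member of $G_\nu(B')$. Symmetrize it, and convolve it with a smooth even density of sufficiently small support. This gives an even $C^\infty$ density $\psi$, supported in $(-B,B)$, with $[\psi]\le B'$. For a small constant $\gamma>0$, put
$$g(x)=\psi(x)\sin mx,\qquad f_\omega=\psi+\theta_\omega g,\qquad\theta_\omega=\gamma m^{-2-\nu}+\omega n^{-1/2}.$$

We have $|g^{(j)}|\le C_jm^j$, so $|g^{(\ell)}(x)-g^{(\ell)}(y)|\le Cm^\ell\min(1,m|x-y|)$. Hence $[g]\le Cm^{2+\nu}$. By (4.5.1), $\theta_\omega\le2\gamma m^{-2-\nu}$ for large $n$. We may therefore fix $\gamma$ so that $\theta_\omega\le\frac12$ and $[f_\omega]\le B$. Since $g$ is odd, $f_\omega$ is a density, and so $f_\omega\in G_\nu(B)$.

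The segment has the form required in Lemma 2, with $\alpha=\sin mx/(1+\theta_0\sin mx)$ bounded by 2. Because $\tilde\psi$ is real and $\tilde g$ is purely imaginary,
$$|\tilde f_\omega|^2=\tilde\psi^2+\theta_\omega^2|\tilde g|^2.$$
Together with $\|f_\omega''\|\le C(1+\theta_\omega m^2)\le C$, this gives (4.1.1). Substitute it into (4.4.2) and use $|v(x)-\mu_2^2|\le Cx^2$. Uniformly on $J$,
$$Q_\omega'(u)-Q_{\omega'}'(u)=(\theta_\omega^2-\theta_{\omega'}^2)\,u^3\big\{\mu_2^2\|g''\|^2+O(\delta^2\|g'''\|^2)\big\}+O(\delta^3).$$

As a function of $m\ge1$, the quantity $m^{-4}\|g''\|^2$ is positive and continuous, and tends to $\|\psi\|^2/2$. Hence $\|g''\|^2\ge cm^4$, whereas $\delta^2\|g'''\|^2=O(\delta^2m^6)=o(m^4)$. Moreover,
$$|\theta_\omega^2-\theta_{\omega'}^2|\ge2\gamma|\omega-\omega'|\,n^{-1/2}m^{-2-\nu}.$$
It follows that, for large $n$,
$$\inf_J|Q_\omega'-Q_{\omega'}'|\ge c\,n^{-1/2}m^{2-\nu}-C\delta^3.$$
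By (4.5.1) this gives (4.2.1), and the first assertion of Lemma 2 proves the theorem. ∎

**Remark 4.5.1.** The proof uses only $m\ge1$ and (4.5.1). For $0<\nu<2$ we may raise the exponent $1/(5+2\nu)$ in $m$ to $\min\{1/5,\,1/(4+2\nu)\}$. Theorem 3.2 then holds with $\rho$ replaced by the strictly smaller number $\max\{(1+2\nu)/10,\ \nu/(2+\nu)\}$, which is a stronger bound. We do not claim that this is sharp. For the related functional $\int(f'')^2$, the sharp rates of Bickel and Ritov (1988) come from mixtures of alternatives.
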